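# Variance Bounds for Independent Cascades and Application to a Computational Threshold for Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the spectral threshold that governs the size of an Independent Cascade also governs the difficulty of choosing its influencers. Let $\rho_c$ be the spectral radius of the symmetrized hazard matrix of a directed network with $n$ nodes. When $\rho_c\le 1+10^{-3}n^{-1/3}$, we give a randomized polynomial-time algorithm for influence maximization with ratio $1-1/e+10^{-6}$. For every $\theta>0$, we show that beating $1-1/e$ by any constant is NP-hard on networks with $\rho_c\le 1+n^{-1/3+\theta}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best achievable ratio therefore jumps at $\rho_c=1$. The greedy algorithm does not achieve this improvement. The analysis rests on a new variance inequality, which also shows that for $\rho_c<1$ the final size of the cascade has variance at most $n/(1-\rho_c)$, whatever the set of influencers.

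## 1 Introduction

An advertiser who can convince $k$ members of a social network would like to pick those whose word of mouth will travel farthest. Kempe, Kleinberg and Tardos [9] formalized this problem of *influence maximization* in the Independent Cascade (IC) model. They showed that a greedy algorithm comes arbitrarily close to the ratio $1-1/e$. Since the problem contains maximum coverage, a theorem of Feige [7] makes any better constant NP-hard on general directed networks.

On the algorithmic side, this barrier has been passed under structural assumptions. Khanna and Lucier [10] proved that greedy gains a positive constant on undirected networks. Liu and Tao [13] give an exact algorithm for out-arborescences and an approximation scheme for in-arborescences, and point out that the barrier remains on acyclic networks. Better ratios are also known for submodular functions whose curvature is bounded away from $1$ [17].

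On the probabilistic side, Lemonnier, Scaman and Vayatis [11] bounded the influence in an arbitrary network through one number, the spectral radius $\rho_c$ of the symmetrized *hazard matrix*. A node has influence $O(\sqrt n)$ when $\rho_c<1$ is fixed, and can have linear influence when $\rho_c>1$. They later obtained the bound $O(n^{2/3})$ in a critical window of width $n^{-1/3}$ [12]. Their work was motivated by influence maximization, but we know of no study of what $\rho_c$ implies for the complexity of that problem. A bound on the size of the optimum says nothing by itself about approximation ratios. Moreover, networks with $\rho_c\le1$ can be asymmetric, contain cycles and large hubs, and have curvature arbitrarily close to $1$.

We show that the two thresholds coincide. The ratio $1-1/e$ can be beaten by an absolute constant on all networks with $\rho_c\le 1+10^{-3}n^{-1/3}$. Beating it by a constant is NP-hard once $\rho_c\le1+n^{-1/3+\theta}$ is allowed, for any $\theta>0$. The gain we prove is tiny, but it does not vanish as $\rho_c\uparrow1$, and it holds at the critical point. The closest result is that of [10]. We share its plan of showing that percolation excludes the tight case of a $1-1/e$ analysis, but we need a different algorithm and a different probabilistic argument. The conclusion is analogous to the computational transition of the hard-core model found by Weitz [18] and Sly [16].

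The paper proceeds as follows. Sec. 2 fixes the model. Sec. 3 bounds the fluctuations of a cascade. Sec. 4 applies these bounds to influence maximization and gives the hardness result. Sec. 5 discusses particular networks, including ones on which greedy fails. Proofs are in the Appendix.

## 2 Independent Cascade Model

### 2.1 Influence in random networks

A *network* is a set $V$ of $n$ nodes with probabilities $p_{uv}\in[0,1)$, where $p_{vv}=0$. Each directed edge $(u,v)$ is *open* with probability $p_{uv}$, independently of all others. Given a set $A$ of *influencers*, the infected set $I$ consists of the nodes reachable from $A$ by open paths, including $A$ itself. The *influence* of $A$ is $\sigma(A)=\mathbb E|I|$.

In influence maximization, the input is a network with rational probabilities and an integer $1\le k\le n$. The goal is to find a set of at most $k$ nodes whose influence is close to $\sigma^*=\max_{|A|\le k}\sigma(A)$.

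For $U\subseteq V$, we write $C_v^U$ for the set reachable from $v$ after the nodes of $U$ are deleted, with $C_v^U=\emptyset$ if $v\in U$. For a vector $h$ and a set $B$, we write $h(B)=\sum_{v\in B}h_v$.

### 2.2 The hazard matrix

**Definition** ([11]). The *hazard matrix* is given by $H_{uv}=-\ln(1-p_{uv})$, and
$$\rho_c=\rho\Big(\frac{H+H^\top}{2}\Big)=\max_{f\neq0}\frac{f^\top Hf}{\|f\|_2^2}.$$

We set $H(B,v)=\sum_{u\in B}H_{uv}$ and $H(v,B)=\sum_{u\in B}H_{vu}$. Reversing all edges leaves $\rho_c$ unchanged. Our main assumption will be
$$\rho_c\le 1+\eta,\qquad \eta=10^{-3}n^{-1/3}. \tag{C}$$

The next lemma is the basic inequality of [11, Lemma 8], stated for random influencers.

**Lemma 1.** *Suppose that each node $v$ is an influencer independently with probability $1-e^{-b_v}$, and let $Z_v$ be its probability of infection. Then*
$$b_v+(H^\top Z)_v\ \ge\ -\ln(1-Z_v)\ \ge\ Z_v+\tfrac12Z_v^2 .$$

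## 3 Upper bounds for the fluctuations of a cascade

We give two bounds. The first (Proposition 1) concerns sub-critical networks and holds for any set of influencers, however large.

**Proposition 1.** *Assume $\rho_c<1$. For every $A\subseteq V$ and every vector $h\ge0$,*
$$\operatorname{Var}h(I)\le h^\top\Big(\mathrm{Id}-\frac{H+H^\top}{2}\Big)^{-1}h .$$

**Corollary 1.** *If $\rho_c<1$, then $\operatorname{Var}|I|\le n/(1-\rho_c)$ for every $A$.*

The bound has the form of the Brascamp–Lieb inequality [4]. For comparison, Sadeh, Cohen and Kaplan [15] bound the variance of a cascade limited to $\tau$ steps by $\tau\,\sigma(A)\max_v\sigma(\{v\})$, with no spectral assumption. Corollary 1 depends neither on the duration nor on $A$.

The second bound (Proposition 2) concerns a single influencer and remains valid at criticality. It controls the total hazard that the cascade exerts on a given node.

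**Proposition 2.** *Assume (C). Let $U\subseteq V$, $t\in U$ and $s\notin U$, and set $\Lambda=H(C_s^U,t)$. Then*
$$\mathbb E[\Lambda^2]\le5\,\mathbb E[\Lambda].$$

**Corollary 2.** *In the setting of Proposition 2,*
$$\mathbb E[1-e^{-\Lambda}]\ge\tfrac16\,\mathbb E[\Lambda]
\qquad\text{and}\qquad
\mathbb E[e^{-\Lambda}(1-e^{-\Lambda})]\ge e^{-5}\,\mathbb E[1-e^{-\Lambda}].$$

For $U=\{t\}$, the quantity $\mathbb E[1-e^{-\Lambda}]$ is the probability that $s$ infects $t$. The first inequality thus reverses, up to a constant, the use of Jensen's inequality behind Lemma 1. The second, read in the reversed network, says that a lone influencer never saturates. A second independent attempt on its outgoing edges multiplies its chance of infecting any other given node by at least $1+e^{-5}$. Both statements hold however small that chance is.

## 4 Application to influence maximization

### 4.1 Sub-critical and critical networks

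Following [3], let $R_t$ be the random set of nodes that reach $t$. For a function $\varphi$ of a set, write $\nu[\varphi(R)]=\sum_{t\in V}\mathbb E[\varphi(R_t)]$, and identify events with their indicators. Then $\sigma(A)=\nu[R\cap A\ne\emptyset]$. For $x\in\mathbb R_+^V$, put $\bar x_s=\min(x_s,1)$ and
$$F(x)=\nu\big[1-e^{-x(R)}\big],\qquad G(\bar x)=\nu\Big[1-\prod_{s\in R}(1-\bar x_s)\Big].$$
The function $F$ is concave, and $G$ is the multilinear extension of $\sigma$.

**Algorithm.** Let $\xi=10^{-7}$ and $\varepsilon_0=\xi^2/(6n^3)$.

1. Draw $\lceil 2n^3/\varepsilon_0^2\rceil$ independent copies of the random graph. Let $\hat\sigma,\hat F,\hat G$ be the empirical versions of $\sigma,F,G$.
2. Find $x$ maximizing $\hat F$, up to an additive error $\varepsilon_0$, over $\{x\ge0:\ x(V)=k\}$.
3. By pipage rounding, turn $\bar x$ into a set $S$ with $|S|\le k$ and $\hat\sigma(S)\ge\hat G(\bar x)$.

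These ingredients are known. Pipage rounding is due to Ageev and Sviridenko [1] (see also [5]). For an explicit coverage function and a point of $[0,1]^V$ with sum at most $k$, it finds in polynomial time a set of at most $k$ nodes whose value is at least the multilinear extension at that point. Maximizing the concave function $F$ is an idea of Dughmi, Roughgarden and Yan [6]. Karimi et al. [8] used a concave relaxation with pipage rounding to obtain the ratio $1-1/e$ for influence maximization. Our contribution is the following guarantee.

**Proposition 3.** *The algorithm runs in polynomial time. On every network satisfying (C) and for every $k$, with probability at least $1-2^{-n}$,*
$$\sigma(S)\ge\Big(1-\frac1e+10^{-6}\Big)\sigma^* .$$

The idea is as follows. Let $O$ be an optimal set. For the ratio to be close to $1-1/e$, the vector $x$ must be spread thinly, and $x(R)$ must be close to $|R\cap O|$ for most of the relevant sets $R$. Under (C), a thinly spread $x$ puts little mass upstream of most nodes $s\in O$. Closing the outgoing edges of such a node therefore changes $|R\cap O|$ without changing $x(R)$ much. Corollary 2 shows that the configurations obtained in this way are not rare.

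### 4.2 Super-critical networks

**Proposition 4.** *For all $\theta>0$ and $\varepsilon>0$, it is NP-hard to approximate influence maximization within a factor $1-1/e+\varepsilon$ on networks with $\rho_c\le1+n^{-1/3+\theta}$.*

In particular, the exponent $1/3$ in Proposition 3 cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Propositions 3 and 4 give at once the following dichotomy.

**Corollary 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $\rho>0$. A constant ratio greater than $1-1/e$ is achievable in randomized polynomial time on the class of networks with $\rho_c\le\rho$ if and only if $\rho\le1$.*

## 5 Application to particular networks

### 5.1 Star-shaped networks

Let one influencer point to a center with a fixed hazard $a\in(0,\sqrt2)$. Let the center point to each of $n-2$ leaves with hazard $a/\sqrt{n-2}$. Then $\rho_c=a/\sqrt2$, and conditioning on the first edge gives
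$$\operatorname{Var}|I|\ge e^{-a}(1-e^{-a})(a^2-o(1))\,n .$$
The order $n$ in Corollary 1 is therefore attained by a single influencer.

Now let $n-1$ leaves point to a center $v$, each with hazard $1/\sqrt{n-1}$. Then $\rho_c=1/2$ and $\sigma(\{v\})=1$, while $\sigma(V)-\sigma(V\setminus\{v\})=e^{-\sqrt{n-1}}$. The curvature of $\sigma$ tends to $1$, so Proposition 3 does not follow from the curvature bound of [17].

### 5.2 Layered networks on which greedy fails

Take nodes $u_1,\dots,u_k$ and $o_1,\dots,o_k$, where every edge $(u_i,o_j)$ has probability $1/k$. Let each $o_j$ point to $L^3$ private leaves with probability $L^{-2}$, so that its influence is $w=1+L$. As $k,L\to\infty$, the bipartite part has $\rho_c\to1/2$ and the stars add $o(1)$.

After $i$ of the nodes $u_\ell$ have been chosen, another one has marginal gain $1+(1-1/k)^iw$. A node $o_j$ has marginal gain $(1-1/k)^iw$, and a leaf has at most $1$. Greedy therefore selects $u_1,\dots,u_k$ and obtains
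$$k+kw\big(1-(1-1/k)^k\big),$$
whereas $\sigma^*\ge kw$. Hence, for every $\rho>1/2$, the worst-case ratio of greedy on networks with $\rho_c\le\rho$ is exactly $1-1/e$.

### 5.3 Acyclic networks

The usual reduction from maximum coverage produces acyclic networks [9, 13], and it still works with probabilities slightly below $1$. Such networks have $\rho(H)=0$. The symmetrization introduced in [11] is thus essential to Corollary 3.

## 6 Conclusion

For independent cascades on directed networks, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the value $\rho_c=1$ is exactly where it ceases to be possible to beat $1-1/e$ by a constant. The transition takes place on the scale $n^{-1/3+o(1)}$ of the critical window. We have optimized neither the constant $10^{-6}$ nor the running time, and the best ratio achievable for $\rho_c\le1$ remains open.

# APPENDIX

## Mathematical arguments

We will often use the following standard fact. The event that the set reached from given nodes equals $B$ depends only on edges with tail in $B$. Conditionally on this event, all other edges keep their original joint law. The same holds for the set of nodes reaching a given node, with heads in place of tails.

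### Proof of Lemma 1

Let $J$ be the infected set when $v$ is deleted. Then $1-Z_v=\mathbb E\exp(-b_v-H(J,v))$. Jensen's inequality and $\mathbb P(u\in J)\le Z_u$ give the first inequality. The second follows from the power series of the logarithm. ∎

### Proofs of Proposition 1 and Corollary 1

We first prove two lemmas that hold in every network, with no assumption on $\rho_c$. Fix $h\ge0$. For $U\subseteq V$ and $v\in V$, define
$$\delta_v(U)=\mathbb E\,h(C_v^U),\qquad \delta_v^+(U)=h_v+\sum_uH_{vu}\,\delta_u(U).$$
Note that $\delta_v(U)=0$ for $v\in U$. For $v\notin U$, a union bound over the first edge of a path, together with $p_{vu}\le H_{vu}$, gives
$$\delta_v(U)\le\delta_v^+(U\cup\{v\})\le\delta_v^+(U). \tag{1}$$
Let $\Phi(U)=\sum_v\Phi_v(U)$, where
$$\Phi_v(U)=\begin{cases}\delta_v^+(U)^2&\text{if }v\in U,\\[2pt] 4\,\delta_v(U)\big(\delta_v^+(U)-\delta_v(U)\big)&\text{if }v\notin U.\end{cases}$$
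All these terms are nonnegative by (1). Finally, let
$$\mathcal E(f)=h^\top f+f^\top Hf-\|f\|_2^2=\sum_vf_v\big(h_v+(Hf)_v-f_v\big).$$

**Lemma 2.** *Let $f^U_v=\delta_v(U)$ for $v\notin U$, and $f_v^U=\frac12\delta_v^+(U)$ for $v\in U$. Then $\Phi(U)\le4\,\mathcal E(f^U)$.*

*Proof.* Since $f^U\ge\delta(U)$, we have $h+Hf^U\ge\delta^+(U)$. The $v$-th term of $\mathcal E(f^U)$ is therefore at least $f^U_v(\delta_v^+(U)-f_v^U)=\Phi_v(U)/4$. ∎

**Lemma 3.** *For every set of influencers $A$, we have $\operatorname{Var}h(I)\le\mathbb E\,\Phi(I)$.*

*Proof.* **Step 1: exploration.** Start with $A$ infected. As long as there is an untested edge from an infected node to a healthy node, choose one by a fixed rule and test it. If it is open, infect its head. The process ends with infected set $I$. Let $\mathcal F_j$ record the first $j$ tests, and let $M_j=\mathbb E[h(I)\mid\mathcal F_j]$.

Suppose that the next edge is $e=(u,v)$. If $I$ is the final set when $e$ is closed, then opening $e$ adds exactly $C_v^I$. All tested edges have their tails in $I$, so
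$$\Delta_j:=\mathbb E[h(I)\mid\mathcal F_j,\,e\text{ open}]-\mathbb E[h(I)\mid\mathcal F_j,\,e\text{ closed}]=\mathbb E[\delta_v(I)\mid\mathcal F_j,\,e\text{ closed}]. \tag{2}$$
By Jensen's inequality,
$$\operatorname{Var}(M_{j+1}\mid\mathcal F_j)=p_{uv}(1-p_{uv})\Delta_j^2\le p_{uv}\,\mathbb E[\delta_v(I)^2\mid\mathcal F_j].$$
Each edge is tested at most once, and only if its tail is in $I$. Summing over $j$ gives
$$\operatorname{Var}h(I)\le\sum_v\mathbb E\big[H(I,v)\,\delta_v(I)^2\big]. \tag{3}$$

**Step 2: comparison at one node.** We show that the $v$-th term of (3) is at most $\mathbb E\,\Phi_v(I)$. This term vanishes for $v\in A$, so let $v\notin A$.

Condition on the set $J$ infected when $v$ is deleted, and write $\lambda=H(J,v)$ and $\delta=\delta_v(J)$. With probability $e^{-\lambda}$, no edge from $J$ to $v$ is open and $I=J$. Otherwise $I=J\cup C$, where $C=C_v^J$ is independent of the edges from $J$ to $v$. Hence
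$$\mathbb E[H(I,v)\,\delta_v(I)^2\mid J]=\lambda e^{-\lambda}\delta^2, \tag{4}$$
$$\mathbb E[\Phi_v(I)\mid J]\ge4e^{-\lambda}\delta\big(\delta_v^+(J)-\delta\big)+(1-e^{-\lambda})\big(\mathbb E\,\delta_v^+(J\cup C)\big)^2. \tag{5}$$
In the rest of the proof, expectations are taken with $J$ fixed. We may assume $\delta>0$.

Let $W=V\setminus(J\cup\{v\})$. For $w\in W$, let $B_w$ be the set of nodes that reach $w$ inside $W$, and let $\ell_w=H(v,B_w)$. Given the edges inside $W$, we have $w\notin C$ with probability $e^{-\ell_w}$. Also, $w\in C_u^{J\cup C}$ if and only if $w\notin C$ and $u\in B_w$, because a path in $W$ from a node of $C$ to $w$ would put $w$ in $C$. Given $C$, the edges outside $J\cup C$ keep their law. Therefore
$$\delta=h_v+\sum_{w\in W}h_w\,\mathbb E[1-e^{-\ell_w}],$$
$$\delta_v^+(J)\ge\delta_v^+(J\cup\{v\})=h_v+\sum_{w\in W}h_w\,\mathbb E[\ell_w],$$
$$\mathbb E\,\delta_v^+(J\cup C)=h_v+\sum_{w\in W}h_w\,\mathbb E[\ell_we^{-\ell_w}].$$

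Let $\pi$ be the probability measure on $[0,\infty)$ made of an atom of mass $h_v/\delta$ at $0$ and of the measure $\delta^{-1}\sum_wh_w(1-e^{-\ell})\,\mathbb P(\ell_w\in d\ell)$. Let $y$ be its mean. Put $a(\ell)=\ell/(1-e^{-\ell})$ with $a(0)=1$, and note that $a(\ell)\ge1+\ell/2$. The three formulas above give
$$\frac{\delta_v^+(J)}{\delta}\ge\int a\,d\pi\ge1+\frac y2,\qquad
\frac{\mathbb E\,\delta_v^+(J\cup C)}{\delta}=\int a(\ell)e^{-\ell}\,d\pi(\ell)\ge e^{-y}.$$
The right side of (5) is thus at least $e^{-\lambda}\delta^2\big(2y+e^{\lambda-2y}-e^{-2y}\big)$. Since $e^{\lambda-2y}\ge1+\lambda-2y$ and $e^{-2y}\le1$, the last factor is at least $\lambda$. Comparison with (4) completes the proof. ∎

*Proof of Proposition 1 and Corollary 1.* The matrix $Q=\mathrm{Id}-(H+H^\top)/2$ is positive definite. For every $f$,
$$\mathcal E(f)=h^\top f-f^\top Qf\le\tfrac14h^\top Q^{-1}h .$$
Lemmas 2 and 3 now give the proposition. The corollary is the case $h=(1,\dots,1)$. ∎

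### Proofs of Proposition 2 and Corollary 2

Lemma 3 holds for all sets of influencers, so it can be applied in the middle of a cascade. This turns it into a bound that remains useful for rare events.

**Lemma 4.** *In any network, let $\beta^2=\max_U\Phi(U)$ with $\beta\ge0$. For all $U$ and all $s\notin U$,*
$$\mathbb E\big[h(C_s^U)^2\big]\le\sqrt5\,\beta\;\mathbb E\,h(C_s^U).$$

*Proof.* In the network with $U$ deleted, the value of $\Phi$ at a set $U'$ is at most the original $\Phi(U\cup U')$. It is therefore enough to treat $U=\emptyset$, that is, the cascade with $A=\{s\}$.

By (1), every $\delta_v(U')$ is at most $\beta$. In the exploration of Lemma 3 we thus have $M_0\le\beta$ and, by (2), $M_{j+1}-M_j\le\beta$. Let $\tau$ be the first time at which $M_j\ge\beta(\sqrt5-1)/2$. If $\tau<\infty$, then $M_\tau$ lies between the two numbers $\beta(\sqrt5\pm1)/2$, which means that
$$M_\tau^2+\beta^2\le\sqrt5\,\beta M_\tau .$$

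Given $\mathcal F_\tau$, the set $I$ is the outcome of a cascade started from the currently infected set $A'$, in the network with the tested edges removed. These edges have their tails in $A'$, so removing them does not increase $\Phi(U')$ for any $U'\supseteq A'$. By Lemma 3, on $\{\tau<\infty\}$,
$$\mathbb E[h(I)^2\mid\mathcal F_\tau]\le M_\tau^2+\beta^2\le\sqrt5\,\beta\;\mathbb E[h(I)\mid\mathcal F_\tau].$$
On $\{\tau=\infty\}$, the final value $h(I)$ of the martingale is below $\beta$, so $h(I)^2\le\beta\,h(I)$. Taking expectations concludes the proof. ∎

**Lemma 5.** *If $Y\ge0$ is bounded and $\mathbb E[Y^2]\le K\,\mathbb E[Y]$ with $K\ge 0$, then*
$$\mathbb E[1-e^{-Y}]\ge\frac{\mathbb E[Y]}{1+K},\qquad \mathbb E[e^{-Y}(1-e^{-Y})]\ge e^{-K}\,\mathbb E[1-e^{-Y}].$$

*Proof.* We may assume $\mathbb E[Y]>0$. Let $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[Y\,\cdot\,]/\mathbb E[Y]$, so that $\tilde{\mathbb E}[Y]\le K$. Let $\psi(y)=(1-e^{-y})/y$. Since $\psi(y)\ge1/(1+y)$, Jensen's inequality gives $\tilde{\mathbb E}[\psi(Y)]\ge1/(1+K)$, which is the first claim.

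Both $\psi$ and $y\mapsto e^{-y}$ are decreasing. Chebyshev's association inequality and Jensen's inequality give
$$\tilde{\mathbb E}[\psi(Y)e^{-Y}]\ge\tilde{\mathbb E}[\psi(Y)]\;\tilde{\mathbb E}[e^{-Y}]\ge e^{-K}\,\tilde{\mathbb E}[\psi(Y)],$$
which is the second claim. ∎

*Proof of Proposition 2.* Work in the network on $V'=V\setminus\{t\}$, with $h_v=H_{vt}$. Let $K\ge0$ be the smallest constant such that $\mathbb E[h(C_s^U)^2]\le K\,\mathbb E\,h(C_s^U)$ for all $U\subseteq V'$ and $s\in V'\setminus U$. By Lemma 4, $K^2\le5\beta^2$. We must show that $K\le5$.

Given $f\ge0$ on $V'$, extend it by the value $1$ at $t$ and apply (C). This yields $h^\top f+f^\top Hf\le(1+\eta)(1+\|f\|_2^2)$, hence
$$\mathcal E(f)\le1.001+\eta\|f\|_2^2. \tag{6}$$

Fix $U\subseteq V'$ and let $g_v=\mathbb E[1-\exp(-h(C_v^U))]$. On $V'\setminus U$, this is the vector of infection probabilities of Lemma 1 for the reversed network with $b=h$. On $U$ it vanishes. Lemma 1 therefore gives $\mathcal E(g)\ge\frac12\|g\|_3^3$. By Hölder's inequality, $\eta\|g\|_2^2\le10^{-3}\|g\|_3^2$, so (6) gives
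$$\tfrac12\|g\|_3^3\le1.001+10^{-3}\|g\|_3^2 .$$
This forces $\|g\|_3^2\le2$, and so $\eta\|g\|_2^2\le0.002$.

By Lemma 5, $\delta(U)\le(1+K)g$. Consequently
$$\|f^U\|_2^2\le(1+K)^2\|g\|_2^2+\tfrac14\Phi(U).$$
Lemma 2 and (6) now give
$$\Phi(U)\le4.004+0.008\,(1+K)^2+0.001\,\Phi(U).$$
Maximizing over $U$, we obtain
$$K^2\le5\beta^2\le20.1+0.05\,(1+K)^2 .$$
If $K>5$, then $(1+K)^2\le1.44K^2$, so $0.928K^2\le20.1$. This contradicts $K>5$. ∎

Corollary 2 is Lemma 5 with $K=5$.

### Proof of Proposition 3

The algorithm draws polynomially many samples, approximately maximizes an explicit smooth concave function over a simplex, and rounds. It runs in polynomial time.

By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$ we have $|\hat\sigma(A)-\sigma(A)|\le\varepsilon_0$ for all $A\subseteq V$. We fix such a sample, so that $x$ and $S$ are deterministic from now on. Both $F$ and $G$ are averages of $\sigma$ over random sets, so they too are estimated within $\varepsilon_0$. Hence $x$ maximizes $F$ on the simplex up to $3\varepsilon_0$, and $\sigma(S)\ge G(\bar x)-\xi$.

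Let $O$ be an optimal set with $|O|=k$, and write
$$z=x(R),\qquad m=|R\cap O|,\qquad F_s=\partial_sF(x)=\nu[\mathbf 1_{s\in R}\,e^{-z}],\qquad \mu=\max_sF_s .$$

Consider the segment from $x$ to the vertex of the simplex supported on a node with $F_s=\mu$. Along it, $F$ has initial slope $d=k\mu-\nu[ze^{-z}]\in[0,kn]$ and second derivative at least $-nk^2$. Moving a fraction $d/(nk^2)$ of the way gains at least $d^2/(2nk^2)$. This gain is at most $3\varepsilon_0$, so
$$k\mu-\nu[ze^{-z}]=\sum_sx_s(\mu-F_s)\le\xi. \tag{7}$$
We also have $\nu[ze^{-z}]\le F(x)\le G(\bar x)\le\sigma^*$, the last inequality by pipage rounding applied to $\sigma$. Thus
$$k\mu\le\sigma^*+\xi. \tag{8}$$

Define the *slack*
$$D=1-e^{-z}+(m-z)e^{-z}-(1-e^{-1})\mathbf 1_{m\ge1}.$$
It equals $1-(1+z)e^{-z}$ if $m=0$, and $e^{-1}-ze^{-z}$ if $m=1$. It is at least $e^{-1}-e^{-2}$ if $m\ge2$. It follows that $D\ge0$ always, that $D\ge0.09$ when $z\ge2$, and that
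$$D\ge\tfrac1{75}\quad\text{if}\quad\big(m=0,\ z\ge\tfrac14\big),\ \text{ or }\ \big(m=1,\ z\notin(\tfrac34,\tfrac32)\big),\ \text{ or }\ m\ge2. \tag{9}$$

Let $\Gamma=\nu[D]+\big(G(\bar x)-F(x)\big)$, a sum of two nonnegative terms. Since $\nu[me^{-z}]=\sum_{s\in O}F_s\le k\mu$, (7) gives $\nu[(m-z)e^{-z}]\le\xi$. By the definition of $D$,
$$\sigma(S)\ge(1-e^{-1})\sigma^*+\Gamma-2\xi. \tag{10}$$
It remains to bound $\Gamma$ from below, for which we need three lemmas. The first shows that $x$ is thinly spread unless $\Gamma$ is large.

**Lemma 6.** $\ \mu\sum_s\bar x_s^2\le3.2\,\Gamma+\xi$.

*Proof.* Let $q=\sum_{s\in R}\bar x_s^2$, so that $q\le z$. For each $s$ we have $1-\bar x_s\le\exp(-x_s-\bar x_s^2/2)$. Therefore
$$G(\bar x)-F(x)\ge\nu\big[e^{-z}(1-e^{-q/2})\big].$$
If $z\le2$, then $q\le2$ and $q\le3.2\,(1-e^{-q/2})$. If $z>2$, then $qe^{-z}\le2e^{-2}\le3.2\,D$. Hence $\sum_s\bar x_s^2F_s=\nu[qe^{-z}]\le3.2\,\Gamma$. Finally, $\sum_s\bar x_s^2(\mu-F_s)\le\xi$ by (7). ∎

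For $s\in O$, let $Q_s$ be the set of nodes that reach $s$ when $O\setminus\{s\}$ is deleted. Call $s$ *exposed* if $\mathbb P(x(Q_s)>1/2)>1/2$, and *sheltered* otherwise.

**Lemma 7.** *Under (C), the number of exposed nodes is at most $81\sum_v\bar x_v^{3/2}+10^{-6}$.*

*Proof.* Remove all edges whose tail is in $O$, and let $Z$ be as in Lemma 1 for this network, with $b=\bar x$. For $s\in O$ we have $Z_s=\mathbb E[1-e^{-\bar x(Q_s)}]$. Since $x(Q_s)>1/2$ implies $\bar x(Q_s)>1/2$, every exposed node satisfies
$$Z_s^2>\tfrac14(1-e^{-1/2})^2>\tfrac1{26}.$$

Let $f=Z$ outside $O$ and $f=Z/2$ on $O$. With $H$ the original hazard matrix, Lemma 1 gives
$$\bar x_v+(H^\top f)_v\ \ge\ \bar x_v+\sum_{u\notin O}H_{uv}Z_u\ \ge\ f_v+\mathbf 1_{v\in O}f_v+\tfrac12f_v^2 .$$
Multiply by $f_v$, sum over $v$, and use (C). We get
$$\frac14\sum_{s\in O}Z_s^2\le\sum_v\Big(\bar x_vf_v-\frac{f_v^3}{4}\Big)+\sum_v\Big(\eta f_v^2-\frac{f_v^3}4\Big)\le0.77\sum_v\bar x_v^{3/2}+2.4\,n\eta^3,$$
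where each term was maximized over $f_v\ge0$. Since $n\eta^3=10^{-9}$, multiplying by $104$ proves the lemma. ∎

**Lemma 8.** *Under (C),* $\ \sum_{s\text{ sheltered}}\nu\big[R\cap O=\{s\}\big]\le150\,e^5\,\nu[D]$.

*Proof.* We prove the inequality separately for each target $t$, with $R=R_t$.

Suppose first that $t\in O$. The left side vanishes unless $t$ is sheltered, and it is then at most $1$. In that case $x(Q_t)\le1/2$ with probability at least $1/2$. On this event, either $m\ge2$, or $m=1$ and $R=Q_t$. By (9), $\mathbb E[D]\ge1/150$, as required.

Now let $t\notin O$, and let $R^0$ be the set of nodes that reach $t$ when $O$ is deleted. Call $s\in O$ *attached* if it has an open edge into $R^0$. Given $R^0$, the nodes of $O$ are attached independently, with probabilities $a_s=1-e^{-\Lambda_s}$, where $\Lambda_s=H(s,R^0)$. Let $P_0=\prod_{s\in O}(1-a_s)$. We claim that
$$\sum_{s\text{ sheltered}}a_sP_0\le150\;\mathbb E[D\mid R^0]. \tag{11}$$

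**Case $x(R^0)\ge1/4$.** If no node is attached, then $R=R^0$ and $m=0$. If exactly two are attached, then $m\ge2$. In both situations $D\ge1/75$ by (9). Their total conditional probability is at least $P_0\big(1+\sum_{s<s'}a_sa_{s'}\big)$. By Bonferroni's inequality, $\sum_sa_s-\sum_{s<s'}a_sa_{s'}\le1$. This proves (11).

**Case $x(R^0)<1/4$.** Let $s$ be sheltered. It is the only attached node with conditional probability at least $a_sP_0$. Let $Q'_s$ be the set of nodes that reach $s$ when $R^0$ and $O\setminus\{s\}$ are deleted. Given $R^0$, this set is independent of the attachments and is stochastically dominated by an unconditioned copy of $Q_s$. Hence $x(Q_s')\le1/2$ with conditional probability at least $1/2$.

When both events occur, either $m\ge2$, or $m=1$ and $R=R^0\cup Q_s'$, in which case $z\le3/4$. So $D\ge1/75$ by (9). These joint events are disjoint for different $s$, and (11) follows.

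It remains to show that, for every $s\in O$,
$$\mathbb E[a_sP_0]\ge e^{-5}\,\mathbb P(R\cap O=\{s\}). \tag{12}$$
Let $J$ be the set reached from $O\setminus\{s\}$ when $s$ is deleted. No node of $O\setminus\{s\}$ is attached if and only if $t\notin J$. Conditioning on $R^0$ therefore gives
$$\mathbb E[a_sP_0]=\mathbb E\big[\mathbf 1_{t\notin J}\,e^{-\Lambda_s}(1-e^{-\Lambda_s})\big],$$
$$\mathbb P(R\cap O=\{s\})\le\mathbb P(\text{only }s\text{ is attached})=\mathbb E\big[\mathbf 1_{t\notin J}\,(1-e^{-\Lambda_s})\big].$$

Now condition on $J$ instead, with $t\notin J$. No open path from $J$ to $t$ avoids $s$. Thus $R^0$ is the set of nodes that reach $t$ when $J\cup\{s\}$ is deleted, and the edges of that smaller network keep their law. Apply Corollary 2 to the reversed network, with influencer $t$, target $s$ and $U=J\cup\{s\}$. It gives
$$\mathbb E\big[e^{-\Lambda_s}(1-e^{-\Lambda_s})\mid J\big]\ge e^{-5}\,\mathbb E\big[1-e^{-\Lambda_s}\mid J\big].$$
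This proves (12). Together, (11) and (12) prove the lemma. ∎

*End of the proof of Proposition 3.* Split $\sigma^*=\nu[m\ge1]$ into three parts.

- The sets $R$ with $m\ge2$, or with $m=1$ and $z\ge3/2$, contribute at most $75\,\nu[D]$, by (9).
- The remaining sets that meet $O$ in a sheltered node contribute at most $150e^5\,\nu[D]$, by Lemma 8.
- For each exposed $s$, the sets with $R\cap O=\{s\}$ and $z<3/2$ contribute at most $e^{3/2}F_s\le4.5\,\mu$.

By Lemma 7,
$$\sigma^*\le22400\,\Gamma+365\,\mu\sum_v\bar x_v^{3/2}+5\cdot10^{-6}\mu .$$
The AM–GM inequality gives $365\,y^{3/2}\le y/2+66700\,y^2$ for $y\ge0$. Using $\sum_v\bar x_v\le k$, then (8) and Lemma 6, we obtain
$$\sigma^*\le22400\,\Gamma+0.501\,(\sigma^*+\xi)+66700\,(3.2\,\Gamma+\xi).$$
Since $\sigma^*\ge1$ and $\xi=10^{-7}$, this implies $0.49\,\sigma^*\le240000\,\Gamma$. Hence $\Gamma\ge2\cdot10^{-6}\sigma^*$, and (10) proves the proposition. ∎

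### Proof of Proposition 4

We use two published results.

- **Maximum coverage** [7]. For every $\varepsilon>0$, given a set system and an integer $k$, it is NP-hard to distinguish the case where $k$ sets cover all elements from the case where any $k$ sets cover at most a fraction $1-1/e+\varepsilon/2$ of them.
- **The barely super-critical random graph** [2, 14]. If $\zeta\to0$ and $\zeta^3N\to\infty$, the largest component of $G(N,(1+\zeta)/N)$ has $(2+o(1))\zeta N$ nodes with probability tending to $1$.

We adapt the usual reduction from coverage by replacing each element with a barely super-critical random graph.

**Construction.** Take a set system with $r$ elements, each of which lies in some set. Let $M$ be an integer at least as large as $r$, $k$, the number of sets, and a sufficiently large constant depending on $\theta$ and $\varepsilon$. Asymptotic notation refers to $M\to\infty$ and is uniform over instances. Fix an integer $L\ge\max(3,1/\theta)$, and put
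$$N=M^{3L},\qquad \zeta=M^2N^{-1/3},\qquad b=\frac{M}{\zeta N}=M^{-5}\zeta^2 .$$
Thus $\zeta\le1/M$ and $\zeta^3N=M^6$.

For each element, create a *block* of $N$ nodes, in which every directed edge has probability $(1+\zeta)/N$. For each set, create a *set node*, with an edge of probability $b$ to every node in the blocks of its elements. The network has polynomial size, and $N\le n\le2MN$.

**Spectral radius.** Each hazard inside a block equals $(1+(1+o(1))\zeta)/N$, which is at most $(1+2\zeta)/N$. The hazards from set nodes to blocks form a matrix whose squared Frobenius norm is at most $M^2N(2b)^2\le4\zeta$. Split a vector $f$ into its part $f_1$ on the set nodes and its part $f_2$ on the blocks. Then
$$f^\top Hf\le(1+2\zeta)\|f_2\|_2^2+2\sqrt\zeta\,\|f_1\|_2\|f_2\|_2\le\|f_1\|_2^2+(1+3\zeta)\|f_2\|_2^2 .$$
Hence $\rho_c\le1+3\zeta$. Moreover $n^{-1/3+\theta}\ge(2MN)^{-1/3}M^3\ge3\zeta$, so the network belongs to the required class.

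**Upper bound on the influence.** Let $|A|\le k$. Say that $A$ *touches* a block if it contains a node of that block or a set node pointing to it. Let $T(A)$ be the number of touched blocks. No node of an untouched block is infected.

In a touched block, the nodes outside $A$ are infected directly by $A$ independently, each with total hazard at most $2Mb+3M/N=o(\zeta^2)$. Let $Z$ be the largest infection probability among these nodes. Lemma 1 gives
$$Z+\tfrac12Z^2\le o(\zeta^2)+\big(1+(1+o(1))\zeta\big)Z,$$
so $Z\le(2+o(1))\zeta$. Therefore
$$\sigma(A)\le k+(2+o(1))\,\zeta N\,T(A),\qquad\text{where }k=o(\zeta N). \tag{13}$$

**Lower bound on the influence.** Suppose that $A$ contains a set node pointing to a given block. This node directly infects a random subset of the block, which contains each node independently with probability $b$. Exploring the cascade from this subset tests each unordered pair of the block at most once. As in [11, Lemma 3], the set reached thus has the law of the union of the components of an independent $G(N,(1+\zeta)/N)$ that meet the subset.

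A component with at least $\zeta N$ nodes is missed with probability at most $e^{-b\zeta N}=e^{-M}$. The block therefore contributes at least $(2-o(1))\zeta N$ to $\sigma(A)$.

**Conclusion.** If $k$ sets cover all elements, then $\sigma^*\ge(2-o(1))\zeta Nr$. By (13), every $(1-1/e+\varepsilon)$-approximate solution $A$ then satisfies
$$T(A)>(1-1/e+\varepsilon/2)\,r .$$
In the other case, no $A$ with $|A|\le k$ satisfies this inequality. Indeed, replacing each block node of $A$ by a set that contains the corresponding element gives at most $k$ sets covering at least $T(A)$ elements. Since $T(A)$ is computable in polynomial time, an approximate solution distinguishes the two cases. ∎
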